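# The Optimal Number of Frames for Continuous Rotation Equivariance in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a network over finitely many weighted coordinate frames makes it rotation equivariant without introducing jumps. For $n$ labeled vectors spanning $\mathbb R^3$, Frick and Kenschaft placed the least number of frames between about $n/2$ and $3n/2$, and asked for the sharp constant. We prove that it is $3/5$. Every continuous $\mathrm{SO}(3)$-equivariant weighted frame uses at least $(3n-8)/5$ frames at some input, and $3n/5+o(n)$ frames suffice. Both bounds come from a calculation in the 2-adic K-theory of symmetric powers of a quadric cone. For $\mathrm O(3)$ the same lower bound holds, and the upper bound drops from $3n-8$ to $9n/10+o(n)$. For both groups and every $d\ge3$, we also show that $\frac37d(n-d)+6$ frames suffice.

## 1 Introduction

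A model that predicts forces from particle positions should commute with rotations. One way to enforce this is to evaluate an unconstrained network in several coordinate frames chosen from the input, rotate the outputs back, and take a weighted mean. When the weighted collection of frames is continuous and equivariant, so is the prediction (Dym et al., 2024). Each frame costs one evaluation of the network, so the collection should be small.

Frick and Kenschaft proved that, for $n$ labeled vectors spanning $\mathbb R^d$, the least worst-case size is linear in $n$. They found its exact value for planar rotations and left the constants for $d\ge3$ open. We determine the constant for rotations of three-dimensional space, and narrow the range in the other cases.

| Group | Frick and Kenschaft | This paper |
|---|---|---|
| $\mathrm{SO}(3)$ | between $1/2$ and $3/2$ | exactly $3/5$ |
| $\mathrm O(3)$ | between $1/2$ and $3$ | between $3/5$ and $9/10$ |
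| $\mathrm{SO}(d)$, $d\ge4$ | at most $d/2$ | at most $3d/7$ |
| $\mathrm O(d)$, $d\ge4$ | at most $d$ | at most $3d/7$ |

*Table 1: Frames per input vector as $n\to\infty$.*

The gains are visible at moderate sizes. For 24 centered particles, so $n=23$, the optimum for $\mathrm{SO}(3)$ lies between 13 and 22, where the earlier range was 11 to 31. For $\mathrm O(3)$ the range 11 to 61 becomes 13 to 30.

Rational cohomology gives only the constant $1/2$. The larger value comes from the prime 2. After reducing to rotations about one axis, we attach to a weighted frame a function with a pole of order about $n$. We then bound the denominators that $k$ frames can produce. At one special 2-adic point, each order of the pole requires valuation $3/2$, while each frame supplies at most $5/2$. This gives the lower bound. A companion estimate shows that complex bordism contains no asymptotically stronger obstruction, and the nilpotence theorem turns this into the existence of a weighted frame. Our upper bounds are existence results and do not give an evaluation algorithm.

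## 2 Setting and main result

Let $\mathcal M^{\rm fr}_{d,n}$ be the space of real $d\times n$ matrices of rank $d$, and let $G$ be $\mathrm{SO}(d)$ or $\mathrm O(d)$. Write $\mathcal P_k(G)$ for the probability measures on $G$ with at most $k$ support points, or *atoms*. It carries the weak topology, and $G$ acts by left translation. Following Frick and Kenschaft, $\mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})$ is the least $k$ for which there is an equivariant map $\mathcal M^{\rm fr}_{d,n}\to\mathcal P_k(G)$. All maps of spaces are continuous.

**Theorem 1 (The sharp constant for spatial rotations).** *For every $n\ge4$,*
$$\frac{3n-8}{5}\le \mathrm{wfr}_{\mathrm{SO}(3)}(\mathcal M^{\rm fr}_{3,n})\le \mathrm{wfr}_{\mathrm O(3)}(\mathcal M^{\rm fr}_{3,n}).$$
*As $n\to\infty$,*
$$\mathrm{wfr}_{\mathrm{SO}(3)}(\mathcal M^{\rm fr}_{3,n})=\frac{3n}{5}+o(n),\qquad \mathrm{wfr}_{\mathrm O(3)}(\mathcal M^{\rm fr}_{3,n})\le\frac{9n}{10}+o(n).$$

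**Theorem 2 (Upper bounds without error terms).** *For $n>d\ge3$ and $G\in\{\mathrm{SO}(d),\mathrm O(d)\}$,*
$$\mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})\le6\left\lceil\frac{d(n-d)+1}{14}\right\rceil .$$
*Moreover, $\mathrm{wfr}_{\mathrm{SO}(3)}(\mathcal M^{\rm fr}_{3,n})\le2\lceil3n/8\rceil+4$.*

We use two observations of Frick and Kenschaft. First, the equivariant retraction $A\mapsto(AA^\top)^{-1/2}A$ lets us replace the domain by $\mathrm{St}_{d,n}=\{U:UU^\top=I_d\}$. Second, multiplying every atom of determinant $-1$ on the right by a fixed reflection shows that $\mathrm{wfr}_{\mathrm{SO}(d)}\le\mathrm{wfr}_{\mathrm O(d)}$.

Section 5 proves the lower bound of Theorem 1, and Sections 4 and 6 prove its upper bounds. Section 7 proves Theorem 2.

## 3 Related work

**Continuous weighted frames.** Frame averaging is due to Puny et al. (2022), and continuous weighted versions to Pozdnyakov and Ceriotti (2023) and Dym et al. (2024). The closest work is that of Frick and Kenschaft, whose bounds are the best we have found in the literature for full-rank inputs. Like theirs, our lower bound applies by restriction to frames defined on all inputs, while our upper bounds concern the full-rank domain.

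**Distributional sectional category.** Weighted frames are distributional sections in the sense of Dranishnikov and Jauhari (2024) and Knudsen and Weinberger (2024). These authors observed that torsion can make such sections much cheaper than covers by local sections. The lower bound of Frick and Kenschaft uses the rational cup-length theorem of Daundkar and García-Calcines (2026). Theorem 1 exceeds it by a term linear in $n$. We use the description of spaces of measures by symmetric powers from Kallel and Karoui (2011).

**K-theory and power operations.** Obstructing equivariant maps by K-theoretic divisibility is a classical method; see Stolz (1989). We rely on McClure's calculation of free K-algebras (Bruner et al., 1986; Barthel and Frankland, 2015). We also use the resulting presentation of a polynomial algebra by the relation $\theta x=0$, which is known (see Hopkins, 2014; Li and Luecke, 2026, Section 4). The calculation in Appendix A resembles those for envelopes in Bhatt and Scholze (2022). The special point in Section 5.3 was suggested by the overconvergent exponentials of Dwork, as generalized by Pulita (2007).

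**Tools for existence.** The degree-zero map in Section 4 goes back to Floyd, and its telescope to Conner and Montgomery (1962). Covers of high multiplicity, used in Section 6.2, are a device from dimension theory (Ostrand, 1965). That section also uses the stable Euler class (Klein and Williams, 2007) and the Hopkins–Smith form of the nilpotence theorem of Devinatz et al. (1988).

## 4 Reduction to rotations about one axis

Let $\mathbb T\subset\mathrm{SO}(3)$ be the circle of rotations about the third axis. Let $L=\mathbb C$ be its standard representation, and $L^j$ the $j$th tensor power. For a representation $V$, write $S(V)$ for the unit sphere and $S^V$ for the one-point compactification. Define $\kappa(m)$ as the least $k$ for which there is a $\mathbb T$-map
$$S(\mathbb C^m)\to\mathcal P_k(\mathrm{SO}(3)).$$
The function $\kappa$ is nondecreasing, and taking joins shows that it is subadditive.

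In this section $G$ is $\mathrm{SO}(3)$ or $\mathrm O(3)$, and $H\subset G$ is the subgroup preserving the third axis as a line.

**Lemma 3 (Choosing an axis).** *Suppose there is an $H$-map $\lambda\colon\mathrm{St}_{3,n}\to\mathcal P_k(G)$. Then $\mathrm{wfr}_G(\mathcal M^{\rm fr}_{3,n})$ is at most $k+4$ for $G=\mathrm{SO}(3)$, and at most $k+8$ for $G=\mathrm O(3)$.*

*Proof.* Let $S^4$ be the unit sphere of traceless symmetric $3\times3$ matrices, with the conjugation action. Normalizing $B\mapsto B^2-\frac13\operatorname{tr}(B^2)I$ defines an equivariant self-map, since three nonzero real numbers of equal absolute value cannot sum to zero. This map is even, and the antipodal map of $S^4$ has degree $-1$. It therefore has degree zero, and its mapping telescope is contractible.

Since $G$ acts freely on $\mathrm{St}_{3,n}$, there is an equivariant map from $\mathrm{St}_{3,n}$ to the telescope. By compactness its image lies in a finite part, which retracts equivariantly onto a copy of $S^4$. We obtain an equivariant map $U\mapsto B(U)\in S^4$.

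Let $\beta_1\ge\beta_2\ge\beta_3$ be the eigenvalues of $B(U)$, and put $\tau=(\beta_1-\beta_2)/(\beta_1-\beta_3)$. Where $\tau>0$, choose $g\in G$ taking the third axis to the top eigenline, and set $\mu^+_U=g_*\lambda_{g^{-1}U}$. This is independent of $g$, hence continuous and equivariant. Define $\mu^-$ from the bottom eigenline where $\tau<1$. Where $0<\tau<1$, let $\mu^0$ be uniform on the four or eight ordered eigenframes in $G$.

Let $\phi_+$ and $\phi_-$ be $4\tau-2$ and $2-4\tau$, clipped to $[0,1]$. Then
$$\phi_+\mu^++\phi_-\mu^-+(1-\phi_+-\phi_-)\mu^0$$
is a weighted frame on all of $\mathrm{St}_{3,n}$. The count follows from $\phi_+\phi_-=0$. □

**Proposition 4.** *For $n\ge4$,*
$$\mathrm{wfr}_{\mathrm{SO}(3)}(\mathcal M^{\rm fr}_{3,n})\le2\kappa(\lfloor n/2\rfloor)+4,\qquad \mathrm{wfr}_{\mathrm O(3)}(\mathcal M^{\rm fr}_{3,n})\le4\kappa(\lceil3n/8\rceil)+8.$$

*Proof.* Suppose a $\mathbb T$-map $\pi\colon\mathrm{St}_{3,n}\to\mathbb C^m$ vanishes identically on no $H$-orbit. Extend a map realizing $\kappa(m)$ radially, so that each $z\in\mathbb C^m$ receives a measure $\mu_z$ of mass $|z|$. Normalizing
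$$\sum_{h\in H/\mathbb T}h_*\mu_{\pi(h^{-1}U)}$$
gives an $H$-map with at most $[H:\mathbb T]\,\kappa(m)$ atoms. By Lemma 3, it remains to find $\pi$.

For $\mathrm{SO}(3)$ the index is two. Take $m=\lfloor n/2\rfloor$, form $z=U_1+iU_2\in\mathbb C^n$ from the first two rows of $U$, and put
$$\pi(U)=(z_1+iz_2,\dots,z_{2m-1}+iz_{2m}).$$
The element $\operatorname{diag}(1,-1,-1)\in H$ conjugates $z$. If $\pi$ vanishes for both $z$ and $\bar z$, then $z_1=\dots=z_{n-1}=0$. This contradicts the independence of $U_1$ and $U_2$.

For $\mathrm O(3)$ the index is four. A suitable $\pi$ is the same as a nowhere zero section of the vector bundle over $\mathrm{St}_{3,n}/H$ associated with $\operatorname{Ind}_{\mathbb T}^H\mathbb C^m$. This bundle has real rank $8m$, and the base has dimension $3n-7$. Such a section exists for $m=\lceil3n/8\rceil$. □

## 5 Why are 3n/5 frames necessary?

### 5.1 Measures and symmetric powers

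Let $C=\{x\in\mathbb C^3:x_1^2+x_2^2+x_3^2=0\}$, with $\mathbb T$ acting by scalars. Sending a rotation with rows $g_1,g_2,g_3$ to $(g_1+ig_2)/\sqrt2$ identifies $\mathrm{SO}(3)$ equivariantly with the set $X$ of unit vectors in $C$. Put
$$J_k=\Big\{[x^1,\dots,x^k]\in\operatorname{Sym}^kC:\sum_j|x^j|=1\Big\},$$
and let $Y_k$ be the one-point compactification of $\operatorname{Sym}^kC$. Thus $Y_k=Y_1^{\wedge k}/\Sigma_k$ is the unreduced suspension of $J_k$, and there is a cofiber sequence
$$J_{k+}\to S^0\to Y_k.\tag{1}$$

Placing mass $|x^j|$ at $x^j/|x^j|$ defines a $\mathbb T$-map $J_k\to\mathcal P_k(X)$. Its underlying map is a homotopy equivalence (compare Kallel and Karoui, 2011, Theorem 1.1). Indeed, it is a surjection of compact semialgebraic sets. A fiber consists of the ways to split the atoms into at most $k$ pieces in total, and it contracts by moving the mass of each atom into its largest piece. Smale's (1957) Vietoris theorem therefore applies. Consequently, a free $\mathbb T$-manifold maps equivariantly to $\mathcal P_k(X)$ exactly when it maps equivariantly to $J_k$.

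Elementary symmetric functions identify $\operatorname{Sym}^k\mathbb C$ with $V_k=L\oplus L^2\oplus\dots\oplus L^k$. A line in $C$ through the origin, and the first two coordinate functions on $C$, induce maps
$$S^{V_k}\to Y_k\to S^{V_k\oplus V_k}.\tag{2}$$

Write $K$ for 2-adic complex K-theory and $MU$ for 2-local complex bordism. Let $E$ be $K$, $MU$ or $K\wedge MU$, with a complex orientation. Then $\Lambda_E=E^*(B\mathbb T)=E^*[[t]]$ is a domain, where $t$ is the Euler class of $L$. The Euler class of $V_k$ is $e_k=\prod_{j=1}^k[j](t)$, where $[j]$ is the $j$-series of the formal group law. For $K$ we work in degree zero and write
$$\Lambda=\mathbb Z_2[[t]],\qquad t=1-q,\qquad[j](t)=1-q^j.$$

Let $M_k(E)$ be the even homotopy of the homotopy fixed point spectrum $(E\wedge Y_k)^{h\mathbb T}$. The products $Y_k\wedge Y_l\to Y_{k+l}$ make $M(E)=\bigoplus_kM_k(E)$ a commutative $\Lambda_E$-algebra. Let $a\in M_1(E)$ be the class of $S^0\to Y_1$.

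By the Thom isomorphism, (2) gives an element $\eta_k\in M_k(E)$ and a linear map $b\colon M_k(E)\to\Lambda_E$ such that
$$a^k=e_k\eta_k,\qquad b(a^k)=e_k^2.$$
Because $J_k$ maps equivariantly to $S(V_k\oplus V_k)$, the class $e_k^2$ annihilates $\pi_*(E\wedge J_{k+})^{h\mathbb T}$. By (1), $e_k^2\xi$ is a multiple of $a^k$ for every $\xi\in M_k(E)$. Applying $b$ shows that $e_k^2\xi=b(\xi)a^k$. Hence
$$\chi(\xi)=b(\xi)/e_k^2$$
defines a $\Lambda_E$-algebra map from $M(E)$ to the fraction field of $\Lambda_E$, with $\chi(a)=1$. Moreover,
$$\xi\in M_k(E),\quad\chi(\xi)=0\quad\Longrightarrow\quad a^{2k}\xi=\eta_k^2e_k^2\xi=0.\tag{3}$$

### 5.2 An algebra that controls the denominators

A $\theta$-ring without 2-torsion is a commutative ring with an endomorphism of the form $\psi(x)=x^2+2\theta(x)$. In general, a $\theta$-ring is defined by the resulting identities $\theta(1)=0$,
$$\theta(x+y)=\theta x+\theta y-xy,\qquad\theta(xy)=\psi(x)\theta y+y^2\theta x.$$
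The ring $\Lambda$ is a $\theta$-ring with $\psi q=q^2$. Let
$$P=\Lambda[u_0,u_1,\dots,w_0,w_1,\dots],\qquad u_j=\theta^ju,\quad w_j=\theta^jw,$$
be the free $\theta$-ring over $\Lambda$ on $u$ and $w$. Give $u_j$ and $w_j$ weight $2^j$. Define
$$r=2u-tw,\qquad\gamma=\psi w-t\,\theta w-uw-u^2-\theta u,\qquad R=P/(\theta^jr,\theta^j\gamma:j\ge0).$$
Direct expansion gives
$$\theta(tu)=t(\psi u-t\,\theta u-tu^2),\qquad\theta r+ur=\psi u-t\psi w+t^2\theta w+tuw.$$
Therefore
$$\theta(tu)=t(\theta r+ur+t\gamma),\tag{4}$$
so $\theta(tu)=0$ in $R$. Appendix A proves the following lemma.

**Lemma 5.** *Every finite subfamily of $t,\theta^jr,\theta^j\gamma$ $(j\ge0)$ is a regular sequence in $P$, in any order.*

**Proposition 6.** *There is a weight-preserving $\Lambda$-algebra map $\Phi\colon M(K)\to R$ with $\Phi(a)=tu$.*

*Proof.* We work with $E_\infty$ $K$-algebras graded by nonnegative weights and 2-complete in each weight. We use McClure's theorem in the following form (Bruner et al., 1986, Chapter IX; Barthel and Frankland, 2015, Theorem 6.14). The ring $\pi_0$ of such an algebra is naturally a $\theta$-ring, with $\theta$ doubling weights. On the K-theory of a space, $\psi$ is the second Adams operation. The free algebra $K\{x\}$ on a class of homotopical degree zero has homotopy $K_*[x,\theta x,\theta^2x,\dots]$.

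*Step 1: realizing $R$.* Give $K\{u,w\}$ the trivial $\mathbb T$-action. Then $\pi_0K\{u,w\}^{h\mathbb T}=P$. The elements $r,\gamma$ thus define an equivariant map $K\{x',x''\}\to K\{u,w\}$ from a free algebra with trivial action. Set
$$\mathcal R=K\{u,w\}\otimes_{K\{x',x''\}}K.$$
As a module, $\mathcal R$ is the iterated cofiber of multiplication by the elements $\theta^jr$ and $\theta^j\gamma$. Only finitely many of these affect a given weight, so homotopy fixed points commute with the construction. By Lemma 5, $\pi_0\mathcal R^{h\mathbb T}=R$, and the underlying spectrum of $\mathcal R$ has no odd homotopy. Write $\mathcal R^*_{\mathbb T}$ for the associated Borel cohomology theory.

*Step 2: a class on $Y_1$.* The circle bundle $X\to X/\mathbb T=S^2$ has Euler number $\pm2$. So $t=2y$ in $K^0(S^2)=\mathbb Z_2[y]/(y^2)$, for a suitable generator $y$. In $\mathcal R^0_{\mathbb T}(X)$ we obtain
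$$tu=y\cdot2u=y\cdot tw=2y^2w=0.$$
By (1), $tu$ extends from $S^0$ to a class $\omega\in\widetilde{\mathcal R}^0_{\mathbb T}(Y_1)$ of weight one.

The space $X$ has free equivariant cells only in dimensions 0 and 2. Hence $\mathcal R^{-1}_{\mathbb T}(X)=0$, and restriction from $Y_1$ to $S^0$ is injective in degree zero. Since $\theta(tu)=0$, it follows that $\theta\omega=0$.

*Step 3: extending to symmetric powers.* Let $K[x]=K\wedge\mathbb N_+$ be the monoid algebra, with $x$ of weight one. Its generator is strictly commutative, so $\theta x=0$. McClure's theorem then shows that $K[x]$ is the pushout obtained from $K\{x\}$ by killing $\theta x$. For the space $\mathbb A$ of graded algebra maps $K[x]\to\mathcal R$, this gives an equivariant fiber sequence of pointed spaces
$$\mathbb A\to\Omega^\infty\mathcal R_1\xrightarrow{\ \theta\ }\Omega^\infty\mathcal R_2,$$
where subscripts denote weights. Thus $\omega$ lifts to a pointed Borel equivariant map $Y_1\to\mathbb A$.

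For a finite pointed complex $Z$, consider the graded algebra $\bigvee_kK\wedge Z^{\wedge k}/\Sigma_k$. If $Z$ is a finite set, it is a tensor product of copies of $K[x]$, one for each point other than the base point. The construction also commutes with geometric realization. Its space of algebra maps to $\mathcal R$ is therefore $\operatorname{Map}_*(Z,\mathbb A)$, naturally in $Z$.

For $Z=Y_1$ we obtain an equivariant algebra map $\bigvee_kK\wedge Y_k\to\mathcal R$ extending $\omega$. Taking $\pi_0$ of homotopy fixed points in each weight gives $\Phi$. □

### 5.3 Two valuations

Normalize the 2-adic valuation by $\operatorname{ord}2=1$. In $\mathbb Z_2[i]$ put
$$q_0=\frac{i}{2-i},\qquad t_0=1-q_0=\frac{2-2i}{2-i}.$$
Then $\operatorname{ord}t_0=3/2$ and $t_0/(1+q_0)=1-i$. For $f=\sum f_jt^j\in\Lambda$, define
$$\nu_0(f)=\operatorname{ord}f(t_0),\qquad\nu_1(f)=\min_j\big(\operatorname{ord}f_j+\tfrac32j\big).$$
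Both valuations take the value $\frac32+\operatorname{ord}j$ on $1-q^j$. They therefore extend to $\Lambda'=\Lambda[e_1^{-1},e_2^{-1},\dots]$.

**Proposition 7 (Denominator bounds).** *For $k\ge1$ and $\xi\in M_k(K)$,*
$$\nu_0(\chi(\xi))\ge-\tfrac52k,\qquad\nu_1(\chi(\xi))\ge1-3k.$$

*Proof.* The $\theta$-structure extends to $\Lambda'$. Consider the $\theta$-map $P\to\Lambda'$ with $u\mapsto1/t$ and $w\mapsto2/t^2$. It kills $r$, and by (4) it kills $\gamma$. So it factors through $R$. Its composite with $\Phi$ sends $a$ to 1, and hence equals $\chi$.

Thus $\chi(\xi)$ is a $\Lambda$-linear combination of products of the elements $\theta^jf$, with $f\in\{1/t,2/t^2\}$, in which the weights $2^j$ sum to $k$. It suffices to prove
$$\nu_0(\theta^jf)\ge-\tfrac52\,2^j,\qquad\nu_1(\theta^jf)\ge1-3\cdot2^j.\tag{5}$$

Sequences $s=(s_j)_{j\ge0}$ in either valued field form a $\theta$-ring, with $(\theta s)_j=(s_{j+1}-s_j^2)/2$. The set
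$$\mathcal I=\{s:\nu(s_j)\ge j+1\text{ for all }j\}$$
is stable under $\theta$, and is an ideal in the ring of integral sequences. For a scalar $c$, put $s(f)=(c^{2^j}\psi^jf)_j$, evaluated at $t_0$ in the case of $\nu_0$. The initial term of $\theta^js(f)$ is $c^{2^j}\theta^jf$. The $j$th terms of $s(1/t)$ and $s(2/t^2)$ have respective valuations
$$2^j\nu(c)-\tfrac32-j\qquad\text{and}\qquad2^j\nu(c)-2-2j.\tag{6}$$

For $\nu_1$, take $c=8$. Both numbers in (6) are at least $j+1$, so both sequences lie in $\mathcal I$. This proves the second inequality in (5).

For $\nu_0$, take $c=(i-1)t_0^2/2$, which has valuation $5/2$. The first number in (6) is at least $j+1$ for all $j$, and the second is at least $j+1$ for $j\ge2$. The two remaining terms of $s(2/t^2)$ are
$$\frac{2c}{t_0^2}=i-1,\qquad\frac{2c^2}{(1-q_0^2)^2}=-i\Big(\frac{t_0}{1+q_0}\Big)^2=-2.$$
Let $\zeta=(i,-1,1,1,\dots)$, so that $\theta\zeta=0$. We have shown that $s(1/t)\in\mathcal I$ and $s(2/t^2)\in\zeta-1+\mathcal I$. The ring $\mathbb Z[\zeta]+\mathcal I$ is stable under $\theta$ and consists of integral sequences. This proves the first inequality in (5). □

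*Proof of the lower bound in Theorem 1.* Suppose an $\mathrm{SO}(3)$-equivariant weighted frame has at most $k$ atoms. For $z\in S(\mathbb C^{n-1})$ put $\sigma=\sum z_j^2\in L^2$. The real and imaginary parts of $z$ are independent exactly when $|\sigma|<1$. On that open set, evaluate the frame at the full-rank matrix with rows
$$(\operatorname{Re}z,0),\qquad(\operatorname{Im}z,0),\qquad(0,\dots,0,1).$$
By Section 5.1, there is a $\mathbb T$-map $f$ from this open set to $J_k$.

Giving weight $1-|\sigma|$ to $f(z)$ and weight $|\sigma|$ to $\sigma/|\sigma|$ defines a $\mathbb T$-map $S(\mathbb C^{n-1})\to J_k*S(L^2)$. Its suspension is a map $S^{(n-1)L}\to Y_k\wedge S^{L^2}$ compatible with the inclusions of $S^0$. By the Thom isomorphism,
$$(1-q^2)\,a^k=t^{n-1}\xi\qquad\text{for some }\xi\in M_k(K).$$
Thus $\chi(\xi)=(1-q^2)/t^{n-1}$. Proposition 7 gives $\frac52-\frac32(n-1)\ge-\frac52k$, that is, $5k\ge3n-8$. □

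## 6 A matching weighted frame

### 6.1 Vanishing in complex bordism

**Lemma 8.** *Let $l$ be a power of two. There is a class $\xi\in M_l(MU)$ such that $b(\xi)=\sum b_jt^j$ satisfies*
$$b_0=2^l\,l!,\qquad\operatorname{ord}b_j\ge2l-1-\tfrac32j.$$
*Here $\operatorname{ord}$ measures divisibility by two in $MU_*$.*

*Proof.* Let $\widetilde C$ be the blowup of $C$ at its vertex. The Hilbert scheme of $l$ points on this smooth surface is smooth of complex dimension $2l$ (Fogarty, 1968). It maps properly, birationally and equivariantly to $\operatorname{Sym}^lC$. Let $W$ be the preimage in it of a ball of regular radius in $V_l\oplus V_l$. By Atiyah duality and the Thom isomorphism, $W/\partial W$ has a Borel equivariant fundamental class. Let $\xi\in M_l(MU)$ be its image.

The coefficient $b_0$ is the degree of $\operatorname{Sym}^lC\to V_l\oplus V_l$. There are $l!$ ways to match first coordinates with second coordinates, and $2^l$ choices of third coordinates. So $b_0=2^l\,l!$.

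Now send $\xi$ to $M_l(K\wedge MU)$, and use the orientation coming from $K$. As a $K$-module, $K\wedge MU$ is a sum of copies of $K$. Each projection to $K$ commutes with $b$ and sends $\xi$ into $M_l(K)$. Since $\nu_1(e_l)=\frac32l+l-1$, Proposition 7 shows that each projection of $b(\xi)$ has $\nu_1\ge2l-1$. Hence $b(\xi)$ lies in the ideal
$$\big(2^st^j:s+\tfrac32j\ge2l-1\big)\subset\Lambda_{K\wedge MU}.$$
Changing to the orientation coming from $MU$ multiplies $t$ and $b(\xi)$ by units, so this membership persists. Finally, the Hattori–Stong theorem states that the K-theory Hurewicz map of complex bordism is split injective in each degree (Stong, 1965; Hattori, 1966). The divisibility of the $b_j$ therefore holds in $MU_*$. □

**Proposition 9.** *For every $\rho<5/3$ there are positive integers $k,m$ such that $\rho k<m\le5k/3$ and $a^k\in t^mM_k(MU)$.*

*Proof.* Let $l$ be a power of four, so that $p=(5l-2)/3$ is an integer. Take $\xi$ from Lemma 8, and set
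$$\alpha=t^p\chi(\xi),\qquad\beta=t^p\chi(\eta_l)=t^p/e_l.$$
Let $v$ be a valuation of any rank on the fraction field of $\Lambda_{MU}$, nonnegative on $\Lambda_{MU}$. We claim that $v(\alpha)\le0$ or $v(\beta)\le0$.

We have $[2](x)/x\equiv2\pmod x$, and $[j](x)/x$ is a unit for odd $j$. Since $\operatorname{ord}l!=l-1$, it follows that
$$v(e_l)\ge l\,v(t)+(l-1)\min\{v(2),v(t)\},\tag{7}$$
with equality when $v(t)>v(2)$.

If $2v(t)\le3v(2)$, the minimum in (7) is at least $\frac23v(t)$. Then $v(e_l)\ge p\,v(t)$, so $v(\beta)\le0$.

If $2v(t)>3v(2)$, write $b(\xi)=b_0+\sum_{0<j<2l}b_jt^j+t^{2l}b'$ with $b'\in\Lambda_{MU}$. By Lemma 8, every term after the first has valuation greater than $v(b_0)=(2l-1)v(2)$. Equality in (7) now gives
$$v(\chi(\xi))=v(2)-2l\,v(t)\le-(2l-1)v(t)\le-p\,v(t).$$
So $v(\alpha)\le0$, and the claim holds.

Every proper ideal of a domain lies in the maximal ideal of some valuation ring of its fraction field that contains the domain. Hence $\alpha$ and $\beta$ generate the unit ideal of $\Lambda_{MU}[\alpha,\beta]$. For some $D$ we can therefore write
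$$1=\sum_{1\le j+j'\le D}c_{jj'}\,\alpha^j\beta^{j'},\qquad c_{jj'}\in\Lambda_{MU}.$$
Make this relation homogeneous of weight $lD$ using powers of $a$, and apply (3). We obtain the identity
$$a^{3lD}=\sum_{1\le j+j'\le D}c_{jj'}\,t^{p(j+j')}\,\xi^j\eta_l^{j'}\,a^{l(3D-j-j')}$$
in $M(MU)$. Substitute it repeatedly into $a^{lN}$, until fewer than $3D$ factors $a^l$ remain in each term. Every factor removed contributes $t^p$, so
$$a^{lN}\in t^{p(N-3D)}M_{lN}(MU)\qquad(N>3D).$$
As $N\to\infty$, the ratio $p(N-3D)/(lN)$ increases to $\frac53-\frac{2}{3l}$. Choose $l$ large, and then $N$ large. □

### 6.2 From bordism to continuous maps

We use two published results.

**The stable Euler class** (Klein and Williams, 2007, Corollary 3.4). The two poles of the fiberwise unreduced suspension of a fibration define a stable section, called its Euler class. Suppose the fibers are $c$-connected and the base is a complex of dimension at most $2c+1$. Then the fibration has a section if this class vanishes.

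**The Hopkins–Smith vanishing curve** (Mathew, 2018, Theorem 3.30). There is a function $g(j)=o(j)$ with the following property. In every connective 2-local spectrum, each element of $\pi_j$ with $MU$-Adams filtration at least $g(j)$ is zero. Recall that an element has filtration at least $s$ if it lifts along a composite of $s$ maps, each of which becomes null after smashing with $MU$.

**Proposition 10.** *As $n\to\infty$, $\kappa(n)\le3n/5+o(n)$.*

*Proof.* Fix $k,m$ as in Proposition 9, and fix $\varepsilon>0$. For a large integer $h$, put
$$n=mh,\qquad s=\lceil\varepsilon h\rceil,\qquad N=h+s.$$
We show that there is a $\mathbb T$-map from $S=S(\mathbb C^n)$ to the join $J_k^{*N}$. That join maps to $\mathcal P_{kN}(X)$. Monotonicity of $\kappa$ then gives $\limsup\kappa(n)/n\le(1+\varepsilon)k/m$, which proves the proposition.

Such a map is a section of a bundle over $\mathbb{CP}^{n-1}$ with fiber $J_k^{*N}$. Its Euler class is the composite $S_+\to S^0\to Y_k^{\wedge N}$, viewed as an element
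$$e\in\pi_0T,\qquad T=\operatorname{Map}(S_+,\Sigma^\infty Y_k^{\wedge N})^{h\mathbb T}.$$
Since $S/\mathbb T$ is a finite complex of dimension $2n-2$, the spectrum $\Sigma^{2n}T$ is connective. For the same reason, forming $T$ commutes with smashing with any spectrum.

*The stable range.* In suitable coordinates $C=\{xy=z^2\}$, and every fiber of $x\colon C\to\mathbb C$ is homeomorphic to $\mathbb C$. Every fiber of $\operatorname{Sym}^kC\to\operatorname{Sym}^k\mathbb C$ is thus homeomorphic to $\mathbb C^k$. The Leray spectral sequence with compact supports, over any coefficient field, shows that $Y_k$ has no reduced homology below degree $2k$. The join $J_k^{*N}$ is simply connected, so it is $(2kN-2)$-connected. Since $2n-2\le4kN-3$, it suffices to prove $e=0$.

*Away from 2.* The class $e$ factors through $Y_1^{\wedge kN}$. The map $Y_1\to S^{2L}$ in (2) is the suspension of a map $\mathbb{RP}^3\to S^3$ of degree two. It is a stable equivalence after inverting 2. The map $S_+\to S^{2kNL}$ is equivariantly null because $n\le2kN$. So $e$ vanishes after inverting 2.

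*At 2.* Localize all spectra at 2, and let $I$ be the fiber of the unit $\mathbb S\to MU$. View $\mathbb C^n$ as the space of polynomials of degree less than $n$. Choose $N$ disjoint sets of $m$ complex numbers. Let $O_j\subset S$ consist of the polynomials that do not vanish identically on the $j$th set. A nonzero polynomial vanishes on fewer than $h$ of these sets, so every point of $S$ lies in at least $s$ of the $O_j$.

Each $O_j$ maps equivariantly to $S(\mathbb C^m)$, so $t^m$ vanishes on $O_j$. By Proposition 9, the map $O_{j+}\to S^0\to Y_k$ becomes null in $MU\wedge Y_k$. We get commutative squares of Borel $\mathbb T$-spectra
$$\begin{array}{ccc}O_{j+}&\to&I\wedge Y_k\\ \downarrow&&\downarrow\\ S_+&\to&Y_k.\end{array}$$

Smash these $N$ squares together. For each $Q\subseteq\{1,\dots,N\}$ this gives a map
$$O_{Q+}\to I^{\wedge Q}\wedge Y_k^{\wedge N},\qquad O_Q=\{x\in S^{\times N}:x_j\in O_j\text{ for }j\in Q\},$$
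coherently in $Q$. The homotopy colimit of the $O_Q$ over $|Q|\ge s$ is their union. Indeed, for each point of the union, the sets $Q$ with $O_Q$ containing that point have a largest member. The union contains the diagonal copy of $S$. Hence $e$ lifts to $\pi_0(F^s\wedge T)$, where
$$F^j=\operatorname*{hocolim}_{|Q|\ge j}I^{\wedge Q},\qquad F^0=\mathbb S.$$

We claim that $F^{j+1}\to F^j$ becomes null after smashing with $MU$, for every $j\ge0$. The filtered spectrum $F^\bullet$ is the $N$th tensor power of
$$\cdots\to0\to I\to\mathbb S=\mathbb S=\cdots,$$
with $I$ in filtration one. The $MU$-module map $MU\wedge I\to MU$ is null. After smashing with $MU$, the displayed object therefore splits into the unit and an object concentrated in filtration one. The shift map of the second summand is null, and so is the shift map of every tensor product containing it. The remaining summand of $MU\wedge F^\bullet$ is the unit, which is zero in positive filtration. This proves the claim.

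Thus $e\in\pi_{2n}\Sigma^{2n}T$ has $MU$-Adams filtration at least $s\ge\varepsilon n/m$. For large $h$ this exceeds $g(2n)$, so $e$ vanishes at 2. Since it also vanishes away from 2, it is zero. □

Propositions 4 and 10 give the upper bounds $3n/5+o(n)$ for $\mathrm{SO}(3)$ and $9n/10+o(n)$ for $\mathrm O(3)$. This completes the proof of Theorem 1.

## 7 Finite bounds in every dimension

**Lemma 11.** *Let $G=\mathrm{SO}(d)$ with $d\ge3$. The total space of any principal $G$-bundle over a finite complex of dimension at most six maps equivariantly to $\mathcal P_3(G)$.*

*Proof.* The join $G*G*G$ is 4-connected, so its associated bundle has a section over the 5-skeleton. Push this section forward along $G*G*G\to\mathcal P_3(G)$. It extends over the 6-cells provided this map is zero on $\pi_5$.

A circle $S^1\subset G$ of planar rotations generates $\pi_1G=\mathbb Z/2$. By the Hurewicz theorem, $S^1*S^1*S^1$ generates $\pi_5(G*G*G)$. The quotient $S^1*S^1\to(S^1*S^1)/\Sigma_2\cong S^3$ is the link of $\mathbb C^2\to\operatorname{Sym}^2\mathbb C$, so it has degree two. The image of the generator factors as
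$$S^1*S^1*S^1\to S^1*S^3\to G*S^3\to\mathcal P_3(G).$$
The first map has degree two, and the second represents an element of $\pi_5(\Sigma^4G)=\mathbb Z/2$. The composite is null. □

*Proof of Theorem 2.* Let $Z$ be the universal $\mathrm{SO}(d)$-bundle restricted to a finite 6-skeleton of $B\mathrm{SO}(d)$. It is 5-connected, and by Lemma 11 it maps to $\mathcal P_3(\mathrm{SO}(d))$. The group $\mathrm O(d)$ acts on the join $Z*Z'$ of the two components of $\mathrm O(d)\times_{\mathrm{SO}(d)}Z$. The space $(Z*Z')^{*N}$ is $(14N-2)$-connected and maps equivariantly to $\mathcal P_{6N}(\mathrm O(d))$. The quotient $\mathrm{St}_{d,n}/\mathrm O(d)$ has dimension $d(n-d)$. So $\mathrm{St}_{d,n}$ maps equivariantly to $(Z*Z')^{*N}$ whenever $d(n-d)\le14N-1$. This gives the first bound, for both groups.

Lemma 11, applied to $\mathrm{SO}(3)\times_{\mathbb T}S(\mathbb C^4)\to\mathbb{CP}^3$, gives $\kappa(4)\le3$. Since $\kappa(1)=1$ and $\kappa$ is subadditive, $\kappa(m)\le\lceil3m/4\rceil$. Proposition 4 gives the second bound. □

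## 8 Conclusions and open questions

On full-rank labeled inputs in three dimensions, a continuous rotation-equivariant weighted frame needs asymptotically three frames for every five vectors, and this many suffice. The optimum lies above the rational cup-length bound and is detected by 2-adic K-theory.

We have not determined the constants for $\mathrm O(3)$ or for $d\ge4$. For $\mathrm{SO}(3)$, it remains to decide whether the error term in Theorem 1 is bounded, and to find an explicit weighted frame of nearly optimal size.

## References

T. Barthel and M. Frankland. Completed power operations for Morava E-theory. *Algebraic & Geometric Topology*, 15, 2015. arXiv:1311.7123.

B. Bhatt and P. Scholze. Prisms and prismatic cohomology. *Annals of Mathematics*, 196, 2022.

R. Bruner, J. P. May, J. McClure, and M. Steinberger. *$H_\infty$ Ring Spectra and Their Applications*. Springer, 1986.

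P. Conner and D. Montgomery. An example for SO(3). *Proceedings of the National Academy of Sciences*, 48, 1962.

N. Daundkar and J. M. García-Calcines. New bounds on distributional sectional category and applications to distributional homotopic distance. arXiv:2608.08298, 2026.

E. Devinatz, M. Hopkins, and J. Smith. Nilpotence and stable homotopy theory I. *Annals of Mathematics*, 128, 1988.

A. Dranishnikov and E. Jauhari. Distributional topological complexity and LS-category. In *Topology and AI*. EMS Press, 2024.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

J. Fogarty. Algebraic families on an algebraic surface. *American Journal of Mathematics*, 90, 1968.

F. Frick and N. Kenschaft. Continuous equivariant learning with linearly many frames. Preprint.

A. Hattori. Integral characteristic numbers for weakly almost complex manifolds. *Topology*, 5, 1966.

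M. Hopkins. K(1)-local $E_\infty$-ring spectra. In *Topological Modular Forms*. American Mathematical Society, 2014.

S. Kallel and R. Karoui. Symmetric joins and weighted barycenters. *Advanced Nonlinear Studies*, 11, 2011. arXiv:math/0602283.

J. R. Klein and E. B. Williams. Homotopical intersection theory, I. *Geometry & Topology*, 11, 2007. arXiv:math/0512479.

B. Knudsen and S. Weinberger. Analog category and complexity. *SIAM Journal on Applied Algebra and Geometry*, 8, 2024.

Z. Li and K. Luecke. The spectrum of strict units of topological modular forms. arXiv:2607.27124, 2026.

A. Mathew. Examples of descent up to nilpotence. In *Geometric and Topological Aspects of the Representation Theory of Finite Groups*. Springer, 2018. arXiv:1701.01528.

P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71, 1965.

S. Pozdnyakov and M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In *NeurIPS*, 2023.

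A. Pulita. Rank one solvable p-adic differential equations and finite Abelian characters via Lubin–Tate groups. *Mathematische Annalen*, 337, 2007.

O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. Smith, and Y. Lipman. Frame averaging for invariant and equivariant network design. In *ICLR*, 2022.

S. Smale. A Vietoris mapping theorem for homotopy. *Proceedings of the American Mathematical Society*, 8, 1957.

S. Stolz. The level of real projective spaces. *Commentarii Mathematici Helvetici*, 64, 1989.

R. Stong. Relations among characteristic numbers I. *Topology*, 4, 1965.

## A Proof of Lemma 5

Each finite calculation below involves finitely many variables. It takes place in a Noetherian graded ring whose weight-zero part is local. In such a ring, regular sequences of homogeneous elements in the graded maximal ideal can be permuted.

Since $\theta t=t-t^2$, reduction modulo $t$ commutes with $\theta$. In $P/(t)$ we have
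$$r=2u_0,\qquad\gamma=\psi w_0-u_0w_0-u_0^2-u_1.$$

*The iterates of $r$.* We claim that
$$\theta^{j+1}r=2u_{j+1}+f_j,\qquad f_j\in\mathbb Z[u_0,\dots,u_j],\qquad f_j\equiv c_ju_j^2\pmod{u_0,\dots,u_{j-1}},\tag{8}$$
with $c_j$ odd. For $j=0$ this is $\theta(2u_0)=2u_1-u_0^2$. Applying $\theta$ to (8) gives
$$f_{j+1}=-u_{j+1}^2+\theta f_j-2u_{j+1}f_j.$$
Modulo $u_0,\dots,u_j$ we have $f_j\equiv0$ and $\psi f_j\equiv4c_ju_{j+1}^2$. So $c_{j+1}=2c_j-1$, which proves the claim.

*The iterates of $\gamma$.* The element $\theta^j\gamma$ has weight $2^{j+1}$. It therefore involves only variables of index at most $j+1$, and $w_{j+1}$ occurs only as a linear term. Setting all the $u$-variables to zero commutes with $\theta$, and turns $\theta^j\gamma$ into $\theta^j\psi w_0=w_j^2+2w_{j+1}$. Hence
$$\theta^j\gamma=2w_{j+1}+g_j,\qquad g_j\in\mathbb Z[u_0,\dots,u_{j+1},w_0,\dots,w_j],\qquad g_j\equiv w_j^2\pmod{u_0,\dots,u_{j+1}}.\tag{9}$$

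*Regularity.* Fix $l\ge0$ and consider the $2l+3$ elements
$$\theta r,\dots,\theta^{l+2}r,\qquad\gamma,\dots,\theta^l\gamma.\tag{10}$$
Modulo $(2,t)$ they lie in $\mathbb F_2[u_0,\dots,u_{l+1},w_0,\dots,w_l]$, a polynomial ring in $2l+3$ variables. By (8) and (9), their only common zero over $\overline{\mathbb F}_2$ is the origin. They thus form a homogeneous system of parameters, and hence a regular sequence.

It follows that $2,t$ together with (10) is a regular sequence in $P$. Moving 2 to the end shows that the quotient $P_l$ of $P$ by $t$ and the elements (10) has no 2-torsion.

After inverting 2, equations (8) and (9) eliminate $u_1,\dots,u_{l+2}$ and $w_1,\dots,w_{l+1}$. So $P_l[1/2]$ is a polynomial ring over $\mathbb Q_2$ in the remaining variables, which include $u_0$. Therefore $r=2u_0$ is a nonzerodivisor on $P_l$. The sequence consisting of $t$, the elements (10) and $r$ is regular. Since $l$ is arbitrary and the sequence can be permuted, the lemma follows. □
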